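\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{(Almost) Free Incentivized Exploration via Hoeffding's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal who watches many self-interested bandit learners can find the arm that is best on average while paying them very little. This is the main result of Shi, Xu, Xiong and Shen (2021), whose analysis of the ``Observe-then-Incentivize'' (OTI) mechanism rests on a deviation inequality for several adaptively sampled means. We give a short, self-contained proof. The main observation is that OTI works even if its confidence intervals miss the true means by a small constant. With this slack, Hoeffding's inequality and a geometric series replace the peeling, the martingale and the multivariate stochastic ordering of the original argument. We recover the guarantees for consistent agents and for UCB agents, with the same mechanism, the same hypotheses and no loss in the constants. One correction is unavoidable: where the original bound on the expected cost equals zero, it is false, and we prove that the expected cost tends to zero at a polynomial rate.
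\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB) problem, a learner who wants small regret has to keep trying arms that look inferior. An observer gets to see the outcomes of these trials at no cost. For instance, a platform that wants to know which product is best on average learns a good deal from customers who are each searching for their own favorite.

\citet{shi2021} made this precise. In their OTI mechanism, a principal watches $M$ agents for half of the horizon, and then pays for the samples that she still lacks. Their main theorem bounds her payments by the samples she needs minus the samples the agents take voluntarily. A second theorem gives a high-probability version for agents who run UCB.

The hardest part of their proof is to validate the principal's confidence intervals. Each interval involves $M$ random, mutually dependent sample sizes. Treating the agents one at a time would lose a factor $M$, which is exactly the gain that makes exploration almost free. The original proof therefore cuts the possible sample sizes into an $M$-dimensional geometric grid, builds an exponential martingale for each cell, and applies a multivariate stochastic ordering lemma.

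We show that this step can be avoided. The proof differs from the original in three places.
\begin{itemize}
\item First, we let every estimate be off by an extra constant $\eps$, a small fraction of the gaps. The errors of one arm of one agent, at all sample sizes, are then controlled by a single random variable with an exponential tail. These variables are independent and do not involve the strategies, so adaptivity plays no role.
\item Second, the same variables show that UCB pulls every arm often, by a comparison of two indices in one round.
\item Third, one application of H\"older's inequality shows that a consistent agent rarely explores too little. This takes the place of the Lai--Robbins bound and repairs the passage to expected costs.
\end{itemize}
No result from the bandit literature is used to prove the two theorems.

\section{Related Works}
\textbf{Incentivized exploration.} Paying agents to explore was studied by \citet{frazier2014}. The model, the mechanism and the theorems considered here are those of \citet{shi2021}, and we know of no other proof of them. We retain three of their ideas: the simulation argument for accepting offers, the use of Cauchy--Schwarz to average over agents, and the counting of paid pulls.

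\textbf{Deviations under adaptive sampling.} The original confidence lemma follows \citet{magureanu2014}. The closest alternative is due to \citet{kaufmann2021}, who control sums of deviations by multiplying mixture martingales with hierarchical priors. Both methods deliver exact coverage, which is more than OTI requires. The tools that we use instead are familiar. Reward stacks, and geometric series at a fixed accuracy, are standard in regret analysis \citep{lattimore2020}. Random variables that dominate the errors at all sample sizes appear in \citet{jamieson2014} and \citet{qin2017}. Our contribution is to combine them so that the multi-agent deviation inequality is no longer needed.

\textbf{Lower bounds on exploration.} The change of measure for consistent strategies comes from \citet{lai1985}. Carrying it out with H\"older's inequality is a known route to strong converses in information theory \citep{arimoto1973,polyanskiy2010}. For UCB, \citet{shi2021} adapt an argument of \citet{rangi2021}, dividing time into blocks and deriving two nested contradictions. We look instead at the last pull of a heavily played arm, as \citet{khamaru2024} do.

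\section{The Principal and the Learning Agents}
\subsection{Arms and Rewards}
There are $M$ agents and $K\ge2$ arms. In every round each agent pulls one arm. Arm $k$ gives agent $m$ an independent reward from a law $\nu_{k,m}$ on $[0,1]$ with mean $\mu_{k,m}$. The global mean of arm $k$ is $\mu_k:=\frac1M\sum_m\mu_{k,m}$.

The best global arm $k_*$ and the best local arms $k_{*,m}$ are unique, with means $\mu_*$ and $\mu_{*,m}$. The gaps of the other arms are $\Delta_k:=\mu_*-\mu_k$ and $\Delta_{k,m}:=\mu_{*,m}-\mu_{k,m}$. For the best arms we set $\Delta_{k_*}:=\min_{k\ne k_*}\Delta_k$ and $\Delta_{k_{*,m},m}:=\min_{k\ne k_{*,m}}\Delta_{k,m}$.

We draw the rewards in advance. Each pair $(k,m)$ has a \emph{stack} $X_{k,m}^{(1)},X_{k,m}^{(2)},\dots$ of samples from $\nu_{k,m}$, and its $s$-th pull reveals the $s$-th entry. All entries of all stacks are independent. We write $\bar X_{k,m}(s)$ for the average of the first $s$ entries. After round $t$, the number of pulls is $N_{k,m}(t)$ and the sample mean is $\hat\mu_{k,m}(t):=\bar X_{k,m}(N_{k,m}(t))$, taken to be $0$ before the first pull.

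\subsection{Objectives and Strategies}
The principal sees all pulls and rewards, and may offer bonuses before each round. She must name $k_*$ by round $T$ with probability at least $1-\delta$, for a fixed $\delta\in(0,1)$. Her answer is $\hat k_*(T)$ and her total payment is $C(T)$. We take $T$ even and write $n:=T/2$.

An agent values the expected sum of her rewards and bonuses. Her strategy uses her own history, her current offer and private randomness, and she does not know $T$. The strategy is \emph{consistent} if, without offers, its expected regret after $t$ rounds is $o(t^\psi)$ for every $\psi>0$ in every instance. It is \emph{$\alpha$-UCB} if, without offers, it pulls in round $t$ an arm with the largest index
\[
U_{k,m}(t):=\hat\mu_{k,m}(t-1)+\sqrt{\alpha\log (t)/N_{k,m}(t-1)},
\]
where an unpulled arm has index $+\infty$. In asymptotic statements $T$ grows, while the instance, the strategies and $\delta$ stay fixed.

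\section{The OTI Mechanism}
\textbf{``Take-or-Ban''.} An offer is a bonus of $1$ for pulling a specified arm. An agent who declines an offer never receives another.

\textbf{The observing phase.} No offers are made in rounds $1,\dots,n$.

\textbf{The incentivizing phase.} Put $L:=\log(KT/\delta)$ and $\theta:=L+4M\log L$, and define
\[
\hat\mu_k(t):=\frac1M\sum_m\hat\mu_{k,m}(t),\qquad
CB_k(t):=\frac1M\sqrt{\theta\sum_m\frac1{N_{k,m}(t)}},
\]
with $1/0=\infty$. Starting from $S(n)=[K]$, the active set in round $t>n$ is
\[
S(t):=\Big\{k\in S(t-1):\ \hat\mu_k+CB_k\ge\max_{j\in S(t-1)}(\hat\mu_j-CB_j)\Big\},
\]
where all statistics are taken after round $t-1$. If $|S(t)|>1$, the principal picks an arm $k\in S(t)$ with the largest $CB_k$, and offers a bonus on it to one agent with the smallest $N_{k,m}$. If $|S(t)|=1$, she makes no more offers and outputs the active arm.\footnote{The pseudocode of \citet{shi2021} prints the test as $|S(t)|\ge1$. We follow their text, which stops when one arm is left.}

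\section{Theoretical Analysis}
\subsection{Main Results}
Let $D_{k,m}:=\mathrm{KL}(\nu_{k,m},\nu_{k_{*,m},m})$. The principal's demand for samples and the agents' free supply are measured by
\[
A_k:=\frac{\theta}{M\Delta_k^2},\qquad F_{k,m}:=\min\Big\{n,\frac{\log n}{D_{k,m}}\Big\},
\]
where $F_{k,m}=n$ if $D_{k,m}=0$, and $F_{k,m}=0$ if $D_{k,m}=\infty$. With $[x]^+:=\max\{x,0\}$, let $B(T):=\sum_{k,m}[16A_k-F_{k,m}]^+$. Written out, this is
\[
B(T)=\sum_{k,m}\bigg[\frac{16\log(KT/\delta)}{M\Delta_k^2}+\frac{64\log\log(KT/\delta)}{\Delta_k^2}-\min\Big\{\frac T2,\frac{\log(T/2)}{D_{k,m}}\Big\}\bigg]^+ .
\]

\begin{theorem}\label{thm:main}
Under ``Take-or-Ban'', accepting every offer is optimal for each agent. Suppose that the agents do so and that their strategies are consistent. Then, for all sufficiently large $T$, OTI satisfies $\Pb[\hat k_*(T)=k_*]\ge1-\delta$ and, for some $\gamma>0$,
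\begin{equation}\label{eq:main}
\Eb[C(T)]\le\tfrac{15}{16}B(T)+O(T^{-\gamma}).
\end{equation}
In particular, for all sufficiently large $T$, we have $\Eb[C(T)]\le B(T)$ whenever $B(T)>0$.
\end{theorem}

This is Theorem~1 of \citet{shi2021} with explicit constants. Their statement suppresses the coefficients inside the bracket by $O(\cdot)$ notation. Their proof has $16$ and $64$ for the first two terms, and leaves the coefficient of the free pulls unspecified. Appendix~\ref{app:form} shows that the three coefficients cannot all be $1$. It also shows that a remainder is necessary when $B(T)=0$.

\begin{theorem}\label{thm:ucb}
Suppose that the agents accept every offer and run $\alpha$-UCB with $\alpha>1$. Then, for all sufficiently large $T$, OTI satisfies $\Pb[\hat k_*(T)=k_*]\ge1-\delta$ and
\begin{equation}\label{eq:ucb}
\Pb\bigg[C(T)\le\sum_{k,m}\Big[15A_k-\frac{(\sqrt\alpha-1)^2\log(T/2)}{2\Delta_{k,m}^2}\Big]^+\bigg]\ge1-\frac{4MK}{T}.
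\end{equation}
\end{theorem}

Since $(\sqrt\alpha-1)^2/2\ge\alpha/60$ for $\alpha\ge3/2$, this contains their Theorem~2. The coefficient in their proof is $(\sqrt\alpha-\sqrt{3/2})^2/4$, which is smaller and vanishes at $\alpha=3/2$.

The argument has three steps. We state them here and prove them in the appendices.

\subsection{Proof Step 1: Offers Are Accepted}
An agent who plans to decline an offer can take it and postpone her plan. Each postponement earns at least $1$, and costs her one final round, which is worth at most $1$.

\begin{lemma}\label{lem:accept}
For every strategy $\Pi$ of an agent, there is a strategy $\Pi'$ that accepts all offers and earns at least as much in expectation, whatever the instance, the horizon and the other agents' strategies.
\end{lemma}

\subsection{Proof Step 2: Best Arm Identification with Slack}
Let $\eps:=\frac1{50}\min_{k,m}\min\{\Delta_k,\Delta_{k,m}\}$. This number appears only in the analysis. Define
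\[
Y_{k,m}:=\sup_{s\ge1}\ s\Big(\big[\,|\bar X_{k,m}(s)-\mu_{k,m}|-\eps\,\big]^+\Big)^2 .
\]
However the pulls are chosen, this definition gives
\begin{equation}\label{eq:envelope}
|\hat\mu_{k,m}(t)-\mu_{k,m}|\le\eps+\sqrt{Y_{k,m}/N_{k,m}(t)}\qquad\text{whenever }N_{k,m}(t)\ge1.
\end{equation}
The $Y_{k,m}$ are functions of different stacks, so they are independent. The slack is what makes a union bound over all $s$ converge.

\begin{lemma}\label{lem:slack}
For all $y\ge0$, we have $\Pb[Y_{k,m}>y]\le\eps^{-2}e^{-2y}$. If $L^4\ge1+7\eps^{-2}$, then the event
\[
\Gc:=\big\{|\hat\mu_k(t)-\mu_k|\le\eps+0.8\,CB_k(t)\ \text{ for all $k$ and $t$}\big\}
\]
has probability at least $1-\delta T^{-1.12}$.
\end{lemma}

The failure probability is $o(1/T)$, so failures contribute little to the expected cost. On $\Gc$, the analysis is deterministic.

\begin{lemma}\label{lem:count}
Suppose that all offers are accepted, $L\ge2$ and $15M\sum_kA_k<n$. On $\Gc$, OTI outputs $k_*$ and
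\begin{equation}\label{eq:count}
C(T)\le\sum_{k,m}\big[15A_k-N_{k,m}(n)\big]^+ .
\end{equation}
\end{lemma}

\subsection{Proof Step 3: Lower Bounds on the Free Pulls}
It remains to bound $N_{k,m}(n)$ from below. Until round $n$, each agent plays an ordinary bandit game.

\begin{lemma}\label{lem:consistent}
If agent $m$ is consistent and $\rho\in(0,1)$, there is $\beta>0$ such that $\Pb[N_{k,m}(n)<\rho F_{k,m}]=O(n^{-\beta})$ for every $k$.
\end{lemma}

\begin{lemma}\label{lem:ucb}
If agent $m$ runs $\alpha$-UCB with $\alpha>1$ and $n$ is sufficiently large, then
\[
\Pb\bigg[N_{k,m}(n)\ge\frac{(\sqrt\alpha-1)^2\log n}{2\Delta_{k,m}^2}\ \text{ for all }k\bigg]\ge1-K\eps^{-2}n^{-3/2}.
\]
\end{lemma}

\section{Discussions}
\textbf{The price of the slack.} We do not prove that $\hat\mu_k\pm CB_k$ covers $\mu_k$, which is Lemma~2 of \citet{shi2021}. Also, the horizon required by our Lemma~\ref{lem:slack} depends on the gaps, whereas the one required by theirs depends on $M$. The theorems, here as there, concern sufficiently large $T$, and we have not tried to optimize the threshold.

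\textbf{The iterated logarithm.} \citet{shi2021} run their experiments with $\theta=L$, and ask whether the term $4M\log L$ can also be dropped in theory. For large $T$, OTI does not need it. With $\theta=L$, the proof of Lemma~\ref{lem:slack} gives $\Pb[\Gc^c]\le K(1+7\eps^{-2})^Me^{-1.12L}=O(T^{-1.12})$. The inequality $A_k\ge2$ used for Lemma~\ref{lem:count} still holds eventually. Hence the identification guarantee, Eqn.~\eqref{eq:main} and Eqn.~\eqref{eq:ucb} remain true with $A_k=L/(M\Delta_k^2)$.

\section{Conclusions}
Arm elimination tolerates errors that are small compared with the gaps. Using this tolerance, we reduced the concentration analysis of OTI to Markov's inequality for a sum of $M$ independent variables. The guarantees for consistent agents and for UCB agents then follow from one pathwise bound on the payments.

\appendix

\section{Discussions of the Form of the Bound}\label{app:form}
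The two examples below explain the statement of Theorem~\ref{thm:main} and are not used in its proof. In both, every agent has two Bernoulli arms with means $0.6$ and $0.4$, in some order. The divergence between them is $D=0.2\log1.5$, so $12<1/D<13$.

The agents accept all offers and otherwise run KL-UCB. For rewards in $[0,1]$, this strategy satisfies
\[
\limsup_{n\to\infty}\frac{\Eb[N_{k,m}(n)]}{\log n}\le\frac{1}{\mathrm{kl}(\mu_{k,m},\mu_{*,m})}
\]
for each suboptimal arm, where $\mathrm{kl}$ is the Bernoulli divergence \citep[Theorem~2]{garivier2011}. In particular, it is consistent.

\textbf{A remainder is necessary.} Let all agents prefer arm $1$. For $M$ large enough, $B(T)=0$ for all large $T$, and the same is true with any other positive absolute coefficients in the bracket. With positive probability, however, every reward of the observing phase is $0$. Both arms then survive round $n+1$ and a bonus is paid, so $\Eb[C(T)]>0$. The original derivation misses this term because it leaves out the failure event and moves an expectation inside $[\cdot]^+$.

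\textbf{The coefficients cannot all be $1$.} Let five agents prefer arm $1$ and one agent prefer arm $2$. The global gap is $\Delta=2/15<0.14$, and $1/(M\Delta^2)=9.375<1/D$. With unit coefficients, every bracket would therefore vanish for large $T$.

The KL-UCB bound and Lemma~\ref{lem:consistent} together imply that $N_{k,m}(n)/\log n\to1/D$ in probability for each locally inferior arm. So, with probability tending to $1$, these six counts stay below $14\log T$ through round $n+\lfloor\log T\rfloor$. Until that round,
\[
CB_1+CB_2\ge\frac{1+\sqrt5}{6\sqrt{14}}>0.14 .
\]
All counts at round $n$ tend to infinity in probability. By the strong law for each stack, $|\hat\mu_1-\hat\mu_2|<0.14$ from round $n$ on, with probability tending to $1$. When both events occur, neither arm is eliminated in these rounds. Hence $\Eb[C(T)]\ge(1-o(1))\log T$.

\section{Proof of Lemma~\ref{lem:accept}}
\begin{proof}
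The strategy $\Pi'$ copies $\Pi$ until the first round $\sigma$ in which $\Pi$ would decline an offer. From round $\sigma$ on, it accepts every offer and ignores the resulting observations. In the rounds without an offer, it plays moves $\sigma,\sigma+1,\dots$ of $\Pi$ in order, simulating $\Pi$ as if it had declined and been banned.

Run the two games on the same stacks and private randomness, except that the paid pulls of $\Pi'$ from round $\sigma$ on use spare independent stacks. Every pull still reveals a fresh sample of the correct law, so the law of each game is unchanged. The simulated $\Pi$ now sees exactly what the real $\Pi$ sees.

If $\sigma>T$, the earnings agree. Otherwise, let $q$ be the number of offers that $\Pi'$ receives in rounds $\sigma,\dots,T$. Then $\Pi'$ collects what $\Pi$ earns in rounds $1,\dots,T-q$, plus at least $q$. Since $T-q+1\ge\sigma$, the last $q$ rounds of $\Pi$ carry no bonus and are worth at most $q$. So $\Pi'$ earns at least as much on every sample path.
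\end{proof}

\section{Proof of Lemma~\ref{lem:slack}}
\begin{proof}
The inequality of \citet{hoeffding1963} says that an average of $s$ independent $[0,1]$-valued variables deviates from its mean by more than $x\ge0$ with probability at most $2e^{-2sx^2}$. If $Y_{k,m}>y$, such a deviation occurs for some $s$ with $x=\eps+\sqrt{y/s}$, and then $sx^2\ge s\eps^2+y$. Therefore
\[
\Pb[Y_{k,m}>y]\le\sum_{s\ge1}2e^{-2s\eps^2-2y}=\frac{2e^{-2y}}{e^{2\eps^2}-1}\le\eps^{-2}e^{-2y}.
\]
Integrating this tail gives
\[
\Eb\big[e^{7Y_{k,m}/4}\big]=1+\int_0^\infty\tfrac74e^{7y/4}\,\Pb[Y_{k,m}>y]\,dy\le1+7\eps^{-2}\le L^4 .
\]
By independence and Markov's inequality,
\[
\Pb\Big[\sum_mY_{k,m}>0.64\,\theta\Big]\le L^{4M}e^{-1.12\,\theta}\le e^{-1.12L}\le\frac\delta K\,T^{-1.12}.
\]
So, with probability at least $1-\delta T^{-1.12}$, we have $\sum_mY_{k,m}\le0.64\,\theta$ for all $k$. In that case, Eqn.~\eqref{eq:envelope} and Cauchy--Schwarz give
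\[
|\hat\mu_k(t)-\mu_k|\le\eps+\frac1M\sum_m\sqrt{\frac{Y_{k,m}}{N_{k,m}(t)}}\le\eps+0.8\,CB_k(t).
\]
If some $N_{k,m}(t)=0$, the bound holds because $CB_k(t)=\infty$.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}
\begin{proof}
On $\Gc$, the arm $k_*$ is never eliminated, because at all times and for all $j\ne k_*$,
\[
\hat\mu_{k_*}+CB_{k_*}\ge\mu_*-\eps\ge\mu_j+\eps\ge\hat\mu_j-CB_j .
\]

Suppose that agent $m$ is paid for arm $k$ in round $t$, and put $N:=N_{k,m}(t-1)$. We claim that $N+1\le15A_k$. Since $A_k\ge4\log L\ge2$, we may assume $N\ge1$. By the choice of $k$ and $m$, every $j\in S(t)$ satisfies
\[
CB_j(t-1)\le CB_k(t-1)\le w:=\sqrt{\theta/(MN)}.
\]
Take $j=k$ if $k\ne k_*$, and otherwise let $j$ be any other arm of $S(t)$. As $j$ survived, $\hat\mu_{k_*}(t-1)-\hat\mu_j(t-1)\le2w$. Hence, on $\Gc$,
\[
\Delta_k\le\mu_*-\mu_j\le2w+2(\eps+0.8w)\le3.6w+0.04\Delta_k .
\]
Thus $\Delta_k\le3.75w$, which means $N\le3.75^2A_k\le15A_k-1$. This proves the claim.

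The paid pulls of $(k,m)$ therefore raise its count to distinct integers in $(N_{k,m}(n),15A_k]$, which gives Eqn.~\eqref{eq:count}. In particular $C(T)<n$, so some round $t>n$ has no offer. In that round $S(t)=\{k_*\}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:consistent}}
\begin{proof}
Fix $k$, and write $N,F,D,\nu,\nu_*$ for $N_{k,m}(n),F_{k,m},D_{k,m},\nu_{k,m},\nu_{k_{*,m},m}$. In any instance where $k$ is the agent's unique best arm, Markov's inequality and consistency give
\begin{equation}\label{eq:best}
\Pb[N<\rho n]\le\frac{\Eb[n-N]}{(1-\rho)n}=O(n^{\psi-1})\qquad\text{for every }\psi>0 .
\end{equation}
This settles the case $k=k_{*,m}$, and the case $D=\infty$ is trivial. So let $0<D<\infty$. Then $\mu_{*,m}<1$, since otherwise $\nu_*$ is a point mass and $D\in\{0,\infty\}$.

Let $\Pb'$ denote the instance in which $\nu$ is replaced by
\[
\nu':=(1-\eta-\eta^2)\,\nu_*+\eta\,\mathrm{Ber}(1)+\eta^2\nu ,
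\]
where $\mathrm{Ber}(1)$ is the point mass at $1$. Fix $\eta>0$ small enough that $\nu'$ has mean above $\mu_{*,m}$ and $D-\log(1-\eta-\eta^2)<D/\sqrt\rho$. The density $g:=d\nu/d\nu'$ is at most $\eta^{-2}$. Also $\int\log g\,d\nu<D/\sqrt\rho$, because $\nu'\ge(1-\eta-\eta^2)\nu_*$. As $r\downarrow0$, the functions $(g^r-1)/r$ are bounded above and decrease to $\log g$. By monotone convergence, we can fix $r>0$ with
\[
\int g^{1+r}d\nu'=\int g^r d\nu\le1+rD/\sqrt\rho\le e^{rD/\sqrt\rho}.
\]

Let $f:=\lceil\rho F\rceil-1\le\rho\log(n)/D$. The event $\Ec:=\{N<\rho F\}$ says that entry $f+1$ of stack $(k,m)$ is not requested by round $n$. It thus depends on that stack only through its first $f$ entries. So $\Pb[\Ec]=\Eb'[W\mathbf 1_{\Ec}]$, where $W:=\prod_{s\le f}g(X_{k,m}^{(s)})$. By H\"older's inequality,
\[
\Pb[\Ec]^{1+1/r}\le\Eb'[W^{1+r}]^{1/r}\,\Pb'[\Ec]\le e^{fD/\sqrt\rho}\,\Pb'[\Ec]\le n^{\sqrt\rho}\,\Pb'[N<\rho n].
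\]
Under $\Pb'$, arm $k$ is the unique best arm. Eqn.~\eqref{eq:best} with $\psi<1-\sqrt\rho$ finishes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:ucb}}
\begin{proof}
By Lemma~\ref{lem:slack}, with the stated probability we have $Y_{k,m}\le\frac34\log n$ for all $k$. Assume this holds. Let $j$ be an arm that the agent pulls most often in the first $n$ rounds, and let $t\le n$ be the round of its last such pull. Then $t\ge n/K$ and $N_{j,m}(t-1)\ge n/K-1$. By Eqn.~\eqref{eq:envelope}, $U_{j,m}(t)\le\mu_{*,m}+2\eps$ for large $n$.

Every arm $k$ has $U_{k,m}(t)\le U_{j,m}(t)<\infty$, so it has been pulled before round $t$. Using Eqn.~\eqref{eq:envelope} again, for large $n$,
\[
U_{k,m}(t)\ge\mu_{k,m}-\eps+\frac{\sqrt{\alpha\log(n/K)}-\sqrt{\frac34\log n}}{\sqrt{N_{k,m}(t-1)}}
\ge\mu_{k,m}-\eps+(\sqrt\alpha-1)\sqrt{\frac{\log n}{N_{k,m}(n)}} .
\]
Comparing the two indices gives $(\sqrt\alpha-1)\sqrt{\log(n)/N_{k,m}(n)}\le\Delta_{k,m}+3\eps\le\sqrt2\,\Delta_{k,m}$.
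\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The first assertion is Lemma~\ref{lem:accept}. Since $L\to\infty$ and $A_k=O(\log T)$, Lemmas~\ref{lem:slack} and~\ref{lem:count} apply for large $T$. They give $\Pb[\hat k_*(T)=k_*]\ge\Pb[\Gc]\ge1-\delta$.

On $\Gc$ we use Eqn.~\eqref{eq:count}, and off $\Gc$ we use $C(T)\le n$. With $\rho=15/16$,
\[
\Eb[C(T)]\le\sum_{k,m}[15A_k-\rho F_{k,m}]^+ +\sum_{k,m}15A_k\,\Pb[N_{k,m}(n)<\rho F_{k,m}]+n\,\Pb[\Gc^c].
\]
The first sum equals $\frac{15}{16}B(T)$. The second is $O(T^{-\beta}\log T)$ for some $\beta>0$ by Lemma~\ref{lem:consistent}, and the last term is $O(T^{-0.12})$. This proves Eqn.~\eqref{eq:main}.

Finally, $16A_k-F_{k,m}\to-\infty$ when $k=k_{*,m}$. For the other pairs, it has the form $a\log T+64\Delta_k^{-2}\log L+O(1)$ with $a$ constant, so it tends to $+\infty$ or $-\infty$. Hence either $B(T)=0$ for all large $T$, or $B(T)\to\infty$. In the second case, $B(T)/16$ absorbs the remainder.
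\end{proof}

\section{Proof of Theorem~\ref{thm:ucb}}
\begin{proof}
The identification guarantee above did not use consistency. For Eqn.~\eqref{eq:ucb}, substitute the bounds of Lemma~\ref{lem:ucb} for all $M$ agents into Eqn.~\eqref{eq:count}. The total failure probability is at most $\delta T^{-1.12}+MK\eps^{-2}n^{-3/2}$, which is below $4MK/T$ for large $T$.
\end{proof}

\end{document}
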